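# A Classification of Forced Scalar Equations with Finite-Dimensional Koopman Bilinear Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all equations $x^{(n)}=F(x,\dots,x^{(n-1)})+u$ that admit a finite-dimensional Koopman bilinear embedding. The order $n\ge2$ is arbitrary, and $F$ is any smooth function on a connected open set. Apart from affine equations, there are three explicit families: a Cole–Hopf family in every order, an Ermakov family in every even order, and an exceptional family of order six governed by the Lie algebra $\mathfrak g_2$. They embed with $n+1$, $n+1$ and $14$ observables, respectively. For polynomial $F$ of any degree, we also determine when the drift and control vector fields generate a finite-dimensional Lie algebra. The polynomial equations that pass this necessary test but have no embedding are exactly the Riccati reductions of the polynomial members of the three families.

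**Index Terms.** Koopman operator, bilinearization, Lie system, Riccati equation, exceptional Lie algebra

## I. Introduction

A Koopman bilinear embedding rewrites a control-affine system, without error, as a bilinear system in finitely many observables [2]. Katayama and Susuki [1] proved that it can exist only if the drift and control vector fields generate a finite-dimensional Lie algebra. They applied this test to $\ddot x=f(x,\dot x)+u$ with $f$ a polynomial of degree at most two. Their Proposition 3, whose full proof is omitted, states that the test is passed only when $f$ is affine or depends on $\dot x$ alone.

The example invites a question: *what is the complete list, when neither the degree nor the order is restricted?* We answer it for

$$x^{(n)}=F(x,\dot x,\dots,x^{(n-1)})+u,\qquad n\ge2. \tag{1}$$

This class contains every smooth strict-feedback system $\dot\xi_i=\xi_{i+1}+\phi_i(\xi_1,\dots,\xi_i)$, $\dot\xi_n=\phi_n(\xi)+u$ on $\mathbb R^n$, with $x=\xi_1$.

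Several criteria for exact lifting are known. Those of [3], [4] ask whether iterated Lie derivatives of given observables span a finite-dimensional space. Belabbas [5] characterizes polynomial systems with a polynomial dictionary containing the state, and [6], [7] treat lifts of the form $\dot z=Az+Bu$. These results do not list the equations (1) that can be embedded. In fact, we show that no nonaffine equation (1) has an embedding whose dictionary contains $x$.

Systems with a finite-dimensional Lie algebra are also called Lie systems. The Ermakov–Pinney equation [8] and the Riccati chain [9], [10] are known examples, and [11] studies their classification through primitive group actions. We have not found a determination of which equations (1) are Lie systems in arbitrary order.

Our contributions are:

1. The complete list of smooth equations (1) that have a Koopman bilinear embedding (Theorem 1).
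2. The complete list of polynomial equations (1) with a finite-dimensional Lie algebra (Theorem 2).
3. Restrictions on exact dictionaries, and a degree-independent stopping rule for the bracket test of [1] on polynomial equations (1) (Corollaries 1 and 2).

Section II collects the background, Section III states the results, and Section IV gives examples. Section V concludes. The appendices contain the proofs.

## II. Preliminaries

### A. Koopman bilinear embeddings

We write $Y\phi$ for the Lie derivative of a function $\phi$ along a vector field $Y$. Following [1], a *Koopman bilinear embedding* of a system with drift $X$ and control field $B$ on $M$ is a $C^\infty$ embedding $\Psi:M\to\mathbb C^N$ such that

$$X\Psi=A_0\Psi,\qquad B\Psi=A_1\Psi$$

for constant matrices $A_0,A_1$. Its components span a common Koopman invariant subspace (KIS). By [1, Theorem 1], its existence implies that $\mathfrak Y=\operatorname{Lie}(X,B)$ is finite-dimensional.

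A function or vector field is *$\mathfrak g$-finite* if it lies in a finite-dimensional space invariant under the Lie algebra $\mathfrak g$. The *isotropy* of $\mathfrak g$ at a point is the subalgebra of fields vanishing there.

### B. Facts from Lie theory

Besides textbook structure theory [21], we use the following facts. Here $\mathfrak s$ is a complex simple Lie algebra, $S$ is its simply connected group, and $d$ is the height of its highest root.

**(S1)** A transitive finite-dimensional Lie algebra of vector fields is locally the action on a homogeneous space, determined by the isotropy [14]. Thus its fields and finite functions are analytic in suitable coordinates. If $K\subset S$ is connected and algebraic, Frobenius reciprocity shows that every $\mathfrak s$-finite germ of a function or vector field on $S/K$ extends to a global regular one.

**(S2)** A finite-dimensional Lie algebra graded by real degrees has a graded Levi subalgebra [15].

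**(S3)** Every proper parabolic $\mathfrak p\subset\mathfrak s$ has codimension at least $d$. Equality holds exactly for the following flag varieties $S/P\subset\mathbb P(V)$, which we call *minimal*. The last column is the Lie algebra of all global vector fields [16].

| $S/P$ | $\mathfrak s$ | $V$ | $\hat{\mathfrak s}$ |
|---|---|---|---|
| projective space | $\mathfrak{sl}_{d+1}$, or $\mathfrak{sp}_{d+1}$ if $d$ is odd | $\mathbb C^{d+1}$ | $\mathfrak{sl}(V)$ |
| quadric, $d\ge3$ odd | $\mathfrak{so}_{d+2}$, or $\mathfrak g_2$ if $d=5$ | $\mathbb C^{d+2}$ | $\mathfrak{so}(V)$ |
| adjoint variety, $d=5$ | $\mathfrak g_2$ | $\mathfrak g_2$ | $\mathfrak g_2$ |

This is read off the root tables. In particular, for $D_l,E_6,E_7,E_8,F_4$ the least codimensions are $2l-2,16,27,57,15$, while $d=2l-3,11,17,29,11$.

The cone $C\subset V\setminus\{0\}$ over a minimal $S/P$ has connected isotropy with Lie algebra $[\mathfrak p,\mathfrak p]$. Its regular functions are $\mathbb C[C]=\bigoplus_{l\ge0}W_l$, where $W_l$ is spanned by the $l$th powers of linear forms. The $W_l$ are irreducible and pairwise nonisomorphic [17]. We write $R$ for the radial field on $C$.

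**(S4)** A maximal subalgebra of $\mathfrak s$ is parabolic or semisimple [18, Ch. 6]. For $\mathfrak s$ in the table, a proper semisimple subalgebra of codimension at most $d+1$ must be the stabilizer of a nonisotropic vector of $\mathbb C^{d+2}$, with $\mathfrak s$ as in the second row. This follows from the least dimensions of homogeneous spaces of compact simple groups [19].

**(S5)** Grade $\mathfrak s$ by height, and let $(e,h,f)$ be a principal triple with $e\in\mathfrak s_1$ and $f\in\mathfrak s_{-1}$. Every element of $e+\mathfrak s_{\le0}$ is conjugate under $\exp\mathfrak s_{<0}$ to an element of $e+\ker\operatorname{ad}_f$ [20]. For $\mathfrak g_2$, this kernel is spanned by $f$ and the lowest root vector.

## III. Main results

### A. Problem statement

Put $r=n-1$, $x_i=x^{(i)}$ and $\partial_i=\partial/\partial x_i$. Let $M\subset\mathbb R^n$ be connected and open, and let $F\in C^\infty(M;\mathbb R)$. The vector fields of (1) are

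$$X=\sum_{i<r}x_{i+1}\partial_i+F\,\partial_r,\qquad B=\partial_r .$$

We define three families of equations. In each, $D=d/dt$, all constants are real, and $\lambda\ne0$.

**(F1) Cole–Hopf family.** With $z=e^{\lambda x}$ and a monic polynomial $\chi$ of degree $n$,

$$\chi(D)z=\lambda uz+c .$$

**(F2) Ermakov family, $n=2m$.** Put $z=e^{\lambda x}$, $\nabla=D-a$, and

$$Q_k(z_0,\dots,z_{2k})=\tfrac12\sum_{i=0}^{2k}(-1)^iz_iz_{2k-i}.$$

With $c_m=1$ and $ac=0$,

$$\sum_{k=0}^m c_k\,Q_k(z,\nabla z,\dots,\nabla^{2k}z)=\lambda uz^2+c .$$

**(F3) Exceptional family, $n=6$.** Put $y=\lambda\dot x+a$, $q_2=(\dot y+y^2+b)/3$, and $q_{k+1}=\dot q_k+2kyq_k$ for $2\le k\le5$. Then

$$q_6+268\,q_2q_4+253\,q_3^2+1280\,q_2^3=\tfrac{\lambda}{3}u+c .$$

Solving for $x^{(n)}$ puts each equation in the form (1), with

$$\partial_rF=\kappa x_1+\text{const},\qquad \kappa=-n\lambda,\ \ -(n-1)\lambda,\ \ -30\lambda, \tag{2}$$

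respectively. The function $F$ is a polynomial exactly in (F3) and in (F1), (F2) with $c=0$. In these cases it does not depend on $x$.

### B. The embeddable equations

**Theorem 1.** *For $n\ge2$ and $F\in C^\infty(M;\mathbb R)$, the following are equivalent.*

- *(a) Equation (1) admits a Koopman bilinear embedding on $M$.*
- *(b) $\mathfrak Y$ is finite-dimensional, and some finite-dimensional common KIS contains a nonconstant function.*
- *(c) $F$ is affine, or (1) belongs to (F1), (F2) or (F3).*

*One can take $N=n+1$ in the affine case, (F1) and (F2), and $N=14$ in (F3).*

*Proof.* See Appendices A–D. ∎

**Corollary 1.** *If $F$ is not affine, no Koopman bilinear embedding of (1) has $x$ in the span of its components. In (F3), every embedding has $N\ge14$.*

*Proof.* See Appendix D. ∎

The last assertion shows that (F3) is not one of the other sixth-order equations in different coordinates.

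**Remark 1.** The substitution in (F1) is classical, and the $Q_k$ are the classical quadratic first integrals of skew-adjoint operators of odd order. The link between scalar equations and principal nilpotent elements goes back to Kostant [20] and Drinfeld–Sokolov [12]. The recursion in (F3) is a covariant derivative of the kind used for Chazy equations [13]. We have not found (F3) in the literature. The main content of Theorem 1 is that there are no further equations.

### C. Polynomial equations with a finite-dimensional Lie algebra

A polynomial member of (F1)–(F3) of order $n+1$ is an equation of order $n$ for $\dot x$. We call that equation its *Riccati reduction*.

**Theorem 2.** *Let $n\ge2$ and let $F$ be a real polynomial of any degree. Then $\mathfrak Y$ is finite-dimensional if and only if one of the following holds.*

- *(i) Equation (1) is listed in Theorem 1(c).*
- *(ii) Equation (1) is the Riccati reduction of a polynomial member of (F1), (F2) or (F3) of order $n+1$.*

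*In case (ii), no Koopman bilinear embedding exists on any open set. In both cases $\dim\mathfrak Y\le n(n+2)$.*

*Proof.* See Appendix D. ∎

The test in [1] forms $\mathfrak Y^{(1)}=\operatorname{span}\{X,B\}$ and $\mathfrak Y^{(k+1)}=\mathfrak Y^{(k)}+[X,\mathfrak Y^{(k)}]+[B,\mathfrak Y^{(k)}]$. The dimensions increase strictly until the sequence stops, so Theorem 2 gives a stopping rule.

**Corollary 2.** *For polynomial $F$, the algebra $\mathfrak Y$ is finite-dimensional if and only if $\mathfrak Y^{(k+1)}=\mathfrak Y^{(k)}$ for $k=n(n+2)$.*

## IV. Examples and discussion

For $n=2$, the nonaffine embeddable equations are

$$\ddot x=-\lambda\dot x^2+\alpha\dot x+\beta+\gamma e^{-\lambda x}+u
\qquad\text{and}\qquad
\ddot x=-\tfrac\lambda2\dot x^2+\beta+\gamma e^{-2\lambda x}+u .$$

The second is the Ermakov–Pinney equation for $e^{\lambda x/2}$. It follows that a Liénard equation $\ddot x+g(x)\dot x+k(x)=u$ has an embedding only when it is affine.

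Theorem 2 recovers Proposition 3 of [1], and shows that every equation allowed by that proposition does have an embedding. The necessary condition first ceases to be sufficient in degree three, for the second-order Riccati equation

$$\ddot x=-3\lambda x\dot x-\lambda^2x^3+\alpha(\dot x+\lambda x^2)+\beta x+\gamma+u .$$

In odd orders, the Riccati chain is not the whole of case (ii). For example, (F2) with $n=4$ reduces to

$$\dddot x+3x\ddot x+\tfrac72\dot x^2+4x^2\dot x+\tfrac12x^4=u .$$

At $u=0$ this is a rescaled generalized Chazy equation [13]. Family (F3) supplies a further reduction, of order five.

The polynomial hypothesis in Theorem 2 cannot be dropped. Consider $\ddot x=\dot x^2-3e^{-x}\dot x+e^{-2x}+u$, which is in neither list. In the variables $\zeta=e^{-x}$ and $\eta=\zeta(\zeta-\dot x)$ it reads

$$\dot\zeta=\eta-\zeta^2,\qquad \dot\eta=-u\zeta-\zeta\eta .$$

These are projective vector fields, so $\mathfrak Y$ is finite-dimensional.

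## V. Conclusion

In each order $n\ge2$, the smooth equations (1) with an exact Koopman bilinear model form at most four explicit families, each with finitely many parameters. Every nonaffine model comes from a simple Lie algebra of type $A$, $B$, $C$ or $G_2$. We have not treated vector-valued $x$, general state-dependent input gains, or the full list of nonpolynomial equations whose Lie algebra is finite-dimensional.

## Appendix A. Embeddings of the listed equations

Affine equations embed by $(1,x_0,\dots,x_r)$.

For the other families, put $z=e^{\lambda x_0}$ and $z_i=(X-a)^iz$. For $1\le i\le r$, the quotient $z_i/z$ is $\lambda x_i$ plus a polynomial in $x_1,\dots,x_{i-1}$. Hence

$$Bz_i=0\quad(i<r),\qquad Bz_r=\lambda z. \tag{3}$$

Along trajectories, $\nabla^iz=z_i$ for $i\le r$, and $\nabla^nz=z_n+\lambda uz$. For real $\lambda$ and $a$, the map $(z_0,\dots,z_r)$ is an embedding. It therefore suffices to find a finite-dimensional common KIS containing $z$.

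**Family (F1).** Take $a=0$. The equation is equivalent to $\chi(X)z=c$, so $\operatorname{span}\{1,z_0,\dots,z_r\}$ is invariant.

**Family (F2).** Put $Q=\sum c_kQ_k(z_0,\dots,z_{2k})$ and $\chi(t)=\sum c_kt^{2k+1}$. The equation is equivalent to $Q=c$. For any $F$, a telescoping sum and (3) give

$$(X-2a)Q=z\,\chi(X-a)z,\qquad BQ=z\,(Bz_n-\lambda z_1). \tag{4}$$

If $Q=c$ and $ac=0$, both left sides vanish. Thus $\operatorname{span}\{z_0,\dots,z_n\}$ is invariant.

**Family (F3).** Let $C$ be the cone over the adjoint variety of $\mathfrak g_2$. Take a principal triple as in (S5), acting by vector fields, with $[h,e]=e$, $[h,f]=-f$ and $[e,f]=2h$. Let $z\in W_1$ now be a lowest weight vector.

**Lemma 1.** *The set $\{z\ne0\}\subset C$ has coordinates $(z,y,q_2,\dots,q_5)$ in which $R=z\partial_z$, $f=\partial_y$, the lowest root vector is a nonzero multiple of $\partial_{q_5}$, and*

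$$ez=10yz,\qquad ey=3q_2-y^2,\qquad eq_k=q_{k+1}-2kyq_k\quad(2\le k\le5), \tag{5}$$

*where $q_6=-268q_2q_4-253q_3^2-1280q_2^3$.*

*Proof.* Define $y,q_2,\dots,q_6$ by (5). They are polynomial functions on the big cell of $S/P$, with $h$-weights $1,2,\dots,6$. From $hz=-5z$ and $fz=0$ we get $fy=1$ and, inductively, $fq_k=0$.

Let $\alpha$ and $\beta$ be the short and long simple roots. The roots of the nilradical of $\mathfrak p$ form the chain

$$\beta,\quad\alpha+\beta,\quad2\alpha+\beta,\quad3\alpha+\beta,\quad\theta=3\alpha+2\beta .$$

So $\operatorname{ad}_e$ is a single Jordan block on $\mathfrak g_2/\mathfrak p$. Since $fy=1$, the functions $y,q_2,\dots,q_5$ have independent differentials at the origin of the cell. Being homogeneous, they are coordinates on it. The lowest root vector kills $z$ and has weight $-5$, which gives its form. Since $fq_6=0$,

$$q_6+k_1q_2q_4+k_2q_3^2+k_3q_2^3=0$$

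for some constants $k_1,k_2,k_3$.

To find them, note that $z$ is the coefficient of the root vector $v_\theta$ in $V=\mathfrak g_2$. The cone contains $v_{3\alpha+\beta}$, $v_\beta$, and the line $v_\theta+\mathbb Cv_\beta$. Hence $e$ has trajectories along which $z$ is proportional to $t$, to $t^4$, and to $1+t^4$.

For $z=t^l$, put $\sigma=l/5-1$ and $A=(\sigma^2-1)/12$. Then $q_k=(k-1)!\,\sigma^{k-2}At^{-k}$, so $\rho=\sigma^2/A$ satisfies

$$120\rho^2+(6k_1+4k_2)\rho+k_3=0 .$$

The values $l=1,4$ give $\rho=-64/3$ and $\rho=-1/2$. Thus $6k_1+4k_2=2620$ and $k_3=1280$.

For $z=1+t^4$, omitting higher powers of $t$,

$$q_2=\tfrac25t^2-\tfrac{22}{25}t^6,\quad q_3=\tfrac45t-\tfrac{116}{25}t^5,\quad q_4=\tfrac45-\tfrac{532}{25}t^4,$$

$$q_5=-\tfrac{2064}{25}t^3,\quad q_6=-\tfrac{6192}{25}t^2 .$$

The coefficient of $t^2$ gives $k_1+2k_2=774$. Hence $k_1=268$ and $k_2=253$. ∎

With $z=\exp(10\lambda x)$, Lemma 1 identifies (F3) with the system

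$$X=e-10aR-bf+c\,\partial_{q_5},\qquad B=\tfrac\lambda3\,\partial_{q_5}. \tag{6}$$

The $14$-dimensional space $W_1$ contains $z$ and is invariant. Its elements are $z$ times polynomials in $y,q_2,\dots,q_5$, so they are defined on all of $\mathbb R^6$. This proves (c)⇒(a) in Theorem 1. The implication (a)⇒(b) follows from [1, Theorem 1].

## Appendix B. Reduction to a homogeneous equation

From now on, assume $\dim\mathfrak Y<\infty$. Put $B_0=B$ and $B_{k+1}=[B_k,X]$. Induction gives, for $0\le k\le r$,

$$B_kx_i=0\ \ (i<r-k),\qquad B_kx_{r-k}=1,\qquad B_kx_{r-k+1}=\partial_rF\ \ (k\ge1). \tag{7}$$

Thus $B_0,\dots,B_r$ is a frame and $\mathfrak Y$ is transitive. In the analytic coordinates of (S1), $dx_0$ is analytic by (7). So are $x_i=X^ix_0$ and $F=X^nx_0$.

Hence $F$ is analytic, and it suffices to identify it near one point. We work with holomorphic germs and with $\mathfrak g=\mathfrak Y\otimes\mathbb C$. Finite germs continue along all paths in the domain of $F$, because they solve a linear total differential system in the frame $B_k$.

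**Lemma 2.**

- *(a) If $Y\in\mathfrak g$ and $Yx_{i-1}=0$ for some $1\le i\le r$, the functions $Y^kx_i$ span a finite-dimensional space.*
- *(b) A field commuting with $X$ and $B$ equals $\gamma\partial_0$ for a constant $\gamma$. If $\gamma\neq0$, then $\partial_0F=0$.*
- *(c) If $\mathfrak g$ is nilpotent, then $F$ is constant.*

*Parts (b) and (c) also hold in order one.*

*Proof.* (a) We have $Y^kx_i=(\operatorname{ad}_Y^kX)x_{i-1}$.

(b) Such a field $Z$ commutes with every $B_k$, so $B_k(Zx_0)=Z(B_kx_0)=0$. Thus $Zx_0$ is constant. Applying powers of $X$ gives $Zx_i=0$ for $i\ge1$, and $ZF=0$.

(c) The center is nonzero, so $\partial_0F=0$ by (b). Pass to the equation for $\dot x$, whose Lie algebra is a quotient of $\mathfrak g$, and use induction. ∎

We use weighted leading parts, as in [22]. For a real *level* $s\le r$, give $x_i$ the weight $w_i=\max(0,i-s)$. Consider polynomials in the variables of positive weight, with coefficients holomorphic in the other variables. Put $\deg(\phi\,\partial_i)=\deg\phi-w_i$.

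Call $s$ *subcritical* if $F$ is such a polynomial and $\deg F<n-s$. Call it *critical* if $F$ is such a polynomial and $\deg F=n-s$. In both cases $\deg X\le1$, and $B$ has degree $s-r$. The leading parts of elements of $\mathfrak g$ span a graded Lie algebra $\operatorname{gr}\mathfrak g$ of the same dimension.

**Lemma 3.** *If $F$ is not affine, there is a critical level $s<r$.*

*Proof.* The level $r$ is subcritical. We claim that, whenever an integer $j\in[0,r]$ is subcritical, $F$ is a polynomial in $x_j,\dots,x_r$.

Let $j=r$. The fields $\operatorname{ad}_B^kX=(\partial_r^kF)\partial_r$, $k\ge2$, span a finite-dimensional space. If $\operatorname{ad}_B$ is not nilpotent on it, it contains $Y=\phi\partial_r\neq0$ with $\partial_r\phi=\nu\phi$ and $\nu\ne0$. Then $Y^kx_r=(k-1)!\,\nu^{k-1}\phi^k$, contrary to Lemma 2(a).

Let $j<r$. The leading part of $X$ is $X^\circ=\sum_{j\le i<r}x_{i+1}\partial_i$, and that of $B_k$ is $\partial_{r-k}$ for $k\le r-j$. For $k<r-j$, the map $\operatorname{ad}_{B_k}$ lowers degree and so is nilpotent on $\mathfrak g$.

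The field $\partial_j=[\partial_{j+1},X^\circ]$ commutes with $\partial_{j+1}$. By Jacobson's lemma on commutators [21], it is ad-nilpotent on $\operatorname{gr}\mathfrak g$. Hence $B_{r-j}$ is also ad-nilpotent on $\mathfrak g$.

Let $\mathcal N$ be the space of germs killed by some power of each of $B_0,\dots,B_{r-j}$. By ad-nilpotence it is $\mathfrak g$-invariant. It contains $x_j$ by (7), and hence contains $x_{j+1},\dots,x_r$ and $F$.

Start on a slice where $x_j,\dots,x_r$ are fixed, and flow along $B_{r-j},\dots,B_0$ for times $t_j,\dots,t_r$. This leaves $x_0,\dots,x_{j-1}$ unchanged. By Taylor's formula, every element of $\mathcal N$ becomes a polynomial in $t$. By (7), $x_i-t_i$ is a polynomial in $t_j,\dots,t_{i-1}$, so the substitution has a polynomial inverse. This proves the claim.

Now decrease $s$ from $r$. By the claim, $\deg F-(n-s)$ stays defined and continuous for as long as it is negative. If it never vanishes, then $F$ is a polynomial, and letting $s\to-\infty$ shows that $F$ is affine. ∎

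## Appendix C. The homogeneous equations

Let $s$ be critical. Put $j=\max(0,\lceil s\rceil)$, $w=j-s\ge0$ and $d=r-s>0$. The leading part of $X$ is

$$X^\circ=\sum_{j\le i<r}x_{i+1}\partial_i+F^\circ\partial_r,\qquad\deg F^\circ=d+1 .$$

Freeze $x_0,\dots,x_{j-1}$ at values for which $F^\circ\not\equiv0$. The remaining variables have weights $w,w+1,\dots,d$. Let $E$ be their weighted Euler field. On this leaf, $X^\circ$ and $B$ generate a finite-dimensional graded algebra $\mathfrak l$.

If $\mathfrak l$ were solvable, its ad-nilpotent generators would make it nilpotent, contrary to Lemma 2(c). So $\mathfrak l$ has a graded Levi subalgebra $\mathfrak s\ne0$. Its grading is $\operatorname{ad}_h$ for some $h\in\mathfrak s_0$, and $Z=E-h$ commutes with $\mathfrak s$.

Each simple ideal of $\mathfrak s$ is a graded quotient of $\mathfrak l$. It is therefore generated by two nonzero elements of degrees $1$ and $-d$. No vector field has degree below $-d$.

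**Lemma 4.** *If $w>0$, then $w=1$. Moreover, $\mathfrak s$ is simple, contains $E$, and acts near the origin as on a minimal flag variety.*

*Proof.* The only fields of degree $-d$ are multiples of $B$. So $\mathfrak s$ is simple and contains $B$. Its isotropy $\mathfrak p$ at the origin is proper and contains $\mathfrak s_{\ge0}$.

Evaluation embeds $\mathfrak s/\mathfrak p$ in the tangent space, whose degrees are $-w,\dots,-d$. By Lemma 6 in Appendix E, all of $-1,\dots,-d$ occur and $\mathfrak p$ is minimal. Thus $w=1$ and $\mathfrak s$ is transitive. Finally, $Z$ commutes with $\mathfrak s$ and vanishes at the origin, so $Z=0$. ∎

**Lemma 5.** *If $w=0$, then $\mathfrak l=\mathfrak s$ is simple and graded by height. At a generic point $p=(\xi,0,\dots,0)$, its isotropy is $[\mathfrak p,\mathfrak p]$ with $\mathfrak p$ minimal of codimension $d$. There are constants $\gamma,\kappa$ with*

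$$h=E-\gamma\partial_j,\qquad\partial_rF^\circ=\kappa x_{j+1},\qquad\gamma\kappa=-d(d+1)/2 .$$

*Some function $e^{\nu x_j}$ with $\nu\neq0$ is $\mathfrak s$-finite.*

*Proof.* At the points $p_\xi=(\xi,0,\dots,0)$, fields of positive degree vanish, and a field of degree $-i$ is a multiple of $\partial_{j+i}$.

*Step 1: $\mathfrak s$ is simple.* Let $\mathfrak s'$ be a simple ideal, and choose simple roots of nonnegative degree. None has degree at least two, since otherwise $\mathfrak s'_{\le1}$ would lie in a proper parabolic. Hence $\mathfrak s'_{-1}$ generates $\mathfrak s'_{<0}$, and $\mathfrak s'_{1-i}=[\mathfrak s'_1,\mathfrak s'_{-i}]$ for $1<i\le d$.

If some $\mathfrak s'_{-i}$ with $1\le i\le d$ vanishes at $p_\xi$, then so does $\mathfrak s'_{-1}$, and then so does $\mathfrak s'_{-d}$. This fails for generic $\xi$. So $\mathfrak s'_{<0}$ is transitive near $p_\xi$ on the fibre $x_j=\xi$.

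Consequently, a field that commutes with $\mathfrak s'$ and vanishes at all $p_\xi$ is zero. The positive part of a second simple ideal would be such a field, so there is no second ideal.

*Step 2: the action of $\mathfrak s$.* By homogeneity, $\partial_rF^\circ=\kappa(x_j)x_{j+1}$. Choose $\rho(x_j)\ne0$ with $\rho'=-\kappa\rho$. Then $\mathfrak l$ preserves the volume form $\rho\,dx_j\wedge\dots\wedge dx_r$. With respect to this form,

$$\operatorname{div}Z=\operatorname{div}E=\delta:=d(d+1)/2 .$$

Thus $Z\neq0$, and Step 1 gives $h(p)=-Z(p)\ne0$ at a generic $p=p_\xi$. So $\mathfrak s$ is transitive at $p$. Its isotropy $\mathfrak k$ is graded, and Lemma 6 applies to $\mathfrak p=\mathfrak k+\mathbb Ch$. Since $\mathfrak k$ is an ideal of codimension one in the maximal parabolic $\mathfrak p$, it equals $[\mathfrak p,\mathfrak p]$.

Hence $\mathfrak s$ acts locally as on the cone $C$. Let $z\in W_1$ have lowest weight, so that $z(p)\neq0$ and $hz=-\mu z$ with $\mu>0$. The fields $Z$ and $\mu R$ commute with $\mathfrak s$ and agree at $p$. Therefore $Z=\mu R$.

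*Step 3: $\mathfrak l=\mathfrak s$.* Otherwise $\mathfrak l$ has a nonzero graded abelian ideal $\mathfrak a$. The set $\{Y\in\mathfrak s:Y(p)\in\mathfrak a(p)\}$ is a graded subalgebra strictly containing $\mathfrak k$. So it is $\mathfrak p$ or $\mathfrak s$.

In the first case, $\mathfrak a$ consists of fields $\phi Z$ with $\phi$ an $\mathfrak s$-finite function. Write $\phi=\sum\phi_l$ with $\phi_l\in W_l$. Then

$$0=\operatorname{div}(\phi Z)=\sum_l(l\mu+\delta)\phi_l,$$

so $\mathfrak a=0$, a contradiction.

In the second case, $\mathfrak a$ is the algebra of translations in coordinates $\zeta_0,\dots,\zeta_d$ of degrees $0,\dots,d$, and $\mathfrak l$ consists of affine fields. By degree, $X^\circ$ vanishes on the $\zeta_0$-axis and $B=(\alpha\zeta_0+\beta)\partial_{\zeta_d}$. Here $\alpha\neq0$, because $B\notin\mathfrak a$. So the generators have a common zero in $\mathbb C^{d+1}$. This is impossible, since they generate the translations.

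*Step 4.* Now $Z$ commutes with $X^\circ$ and $B$, so $Z=\gamma\partial_j$ by Lemma 2(b). Taking divergences gives $\gamma\kappa=-\delta$. The function $z$ is killed by $\mathfrak s_{<0}$, so it depends only on $x_j$. From $Zz=\mu z$, it is a multiple of $e^{\mu x_j/\gamma}$. ∎

**Proposition 1.** *A critical level is $0$ or $-1$.*

*Proof.* If $w>0$, Lemma 4 gives $w=1$, which forces $s=-1$. It remains to exclude $s=j\ge1$.

Put $H=B_{r-j}$ and $Y=[H,[H,X]]$, so that $\deg Y\le1$. By (7),

$$Yx_{j-1}=0,\qquad Yx_j=H(\partial_rF).$$

On the frozen leaf, the degree-one part $Y^\circ$ belongs to $\mathfrak s_1$. By (7) and Lemma 5, $Y^\circ x_j=\kappa^2x_{j+1}\neq0$.

The field $Y^\circ$ acts nilpotently on finite-dimensional $\mathfrak s$-modules. Hence $e^{\nu x_j}$ is a polynomial in time along its trajectories. If $(Y^\circ)^kx_j=0$ for some $k$, then $x_j$ is also a polynomial in time, and so it is constant. This contradicts $Y^\circ x_j\ne0$.

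Thus $Y^kx_j$ has degree exactly $k$ for every $k$, contrary to Lemma 2(a). ∎

## Appendix D. Proofs of Theorems 1 and 2

Assume that $F$ is not affine. At the two possible critical levels no variable is frozen, so $\mathfrak s\subset\operatorname{gr}\mathfrak g$.

### A. Level $-1$

By Lemma 4, some $\tilde E\in\mathfrak g$ has leading part $E$. It acts triangularly on polynomials, so it has eigenfunctions $\tilde x_i=x_i+(\text{terms of lower degree})$.

In these coordinates, leading parts keep their form and $\mathfrak g$ contains the Euler field. Hence $\mathfrak g=\operatorname{gr}\mathfrak g$. By (S1) and (S3), $\mathfrak g$ acts as on a minimal flag variety, with

$$\mathfrak s\subset\mathfrak g\subset\hat{\mathfrak s}. \tag{8}$$

The flag variety is compact and connected, so **every $\mathfrak g$-finite function is constant**.

### B. Level $0$

Here $d=r$. The constant $\kappa$ in Lemma 5 is a coefficient of $F$, so $\kappa$ and $\gamma$ are real. Lemma 7 in Appendix E gives a homomorphism $\iota:\mathfrak s\to\mathfrak g$ such that $\iota(Y)$ has leading part $Y$ for each homogeneous $Y$. In particular, $\iota(B)=B$.

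*Step 1: the orbit of $\iota\mathfrak s$.* Let $\mathfrak k\subset\mathfrak s$ be the isotropy of this action at $p$. If a field vanishes at $p$, so does each of its homogeneous parts. Therefore the top components of elements of $\mathfrak k$ lie in $[\mathfrak p,\mathfrak p]$.

It follows that $\mathfrak k$ has codimension exactly $n$, and that $[\mathfrak p,\mathfrak p]$ is a limit of conjugates of $\mathfrak k$. The conjugates of a parabolic form a closed set, so $\mathfrak k$ is not parabolic.

If $\mathfrak s=\mathfrak{sl}_2$, then $\mathfrak k$ is a nilpotent line or a Cartan subalgebra. Otherwise, apply (S4) to a maximal subalgebra containing $\mathfrak k$. Either $\mathfrak k$ is the stabilizer of a nonisotropic vector, or, by (S3), it has codimension one in a parabolic $\mathfrak q$ from the table.

In the latter case, Lie's classification of actions on a line shows that $\mathfrak q$ acts on the corresponding one-dimensional homogeneous space through $\mathbb C$, $\mathfrak{aff}(1)$ or $\mathfrak{sl}_2$. The last would make $\mathfrak k$ parabolic. The second is impossible because $[\mathfrak q,\mathfrak q]$ is perfect when $\mathfrak q$ is maximal and $\mathfrak s$ has rank at least two. Hence $\mathfrak k=[\mathfrak q,\mathfrak q]$.

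Thus $\iota\mathfrak s$ acts locally as on an orbit $O\subset V$ of one of two kinds:

- the cone over a minimal flag variety;
- the quadric $\langle v,v\rangle=1$ in $V=\mathbb C^{n+1}$, with $n$ even.

In both cases, the $\iota\mathfrak s$-finite germs form the ring $\mathbb C[O]=\bigoplus W_l$, with pairwise nonisomorphic irreducible $W_l$. For the quadric, the $W_l$ are the spherical harmonics. Filtering by polynomial degree gives the coordinate ring of a cone, which is an integral domain. The algebra $\mathfrak g$ preserves $\mathbb C[O]$, since $\mathfrak gW_l$ is a finite-dimensional $\iota\mathfrak s$-module.

Let $z\in W_1$ have lowest weight. It is killed by $\iota\mathfrak s_{<0}$, so it depends only on $x_0$. It is an eigenfunction of $\iota(h)$ with negative eigenvalue, and $\iota(h)x_0=-\gamma$. After scaling,

$$z=e^{\lambda x_0},\qquad\lambda\in\mathbb R\setminus\{0\}.$$

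Since $x_1=Xz/(\lambda z)$, the functions $x_1,\dots,x_r,F$ are rational on $O$. The $n$ functions $z,x_1,\dots,x_r$ form a transcendence basis of $\mathbb C(O)$. The function $x_0=\lambda^{-1}\log z$ is transcendental over them, so

$$x_0\ \text{is not algebraic over}\ \mathbb C(O). \tag{9}$$

*Step 2: a nonconstant finite function makes $\mathfrak g$ affine on $V$.* Suppose a finite-dimensional $\mathfrak g$-invariant space contains a nonconstant function. It is a sum of spaces $W_i$. Let $l\ge1$ be the largest index that occurs.

Suppose $Y\in\mathfrak g$ sends linear forms to functions of maximal polynomial degree $k+1\ge2$. Then $Y$ induces a nonzero derivation of degree $k$ on the associated graded ring. This derivation kills the degree-$l$ part, since $YW_l$ has degree at most $l$. So it kills the $l$th power of every linear form. In an integral domain this forces it to kill the linear forms, a contradiction.

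Hence $\mathfrak gW_1\subset W_0+W_1$. That is, $\mathfrak g$ consists of affine fields on $V$ tangent to $O$.

*Step 3: the equation.* There are three cases.

*(i) $O$ is open in $V=\mathbb C^n$.* The independent functions $1,z,Xz,\dots,X^rz$ form a basis of $W_0+W_1$. Thus $\chi(X)z=c$ for a monic $\chi$ of degree $n$, which is (F1).

*(ii) $O$ is open in a quadric or quadric cone in $\mathbb C^{n+1}$.* An affine field tangent to $O$ is linear and conformal. So $X$ acts on $W_1$ as $a+T$, where $T$ is skew for the invariant symmetric form. The field $B=\iota(B)$ is skew as well.

Put $z_i=T^iz$ and $\mu_k=\langle z_0,z_k\rangle$. Then $\langle z_i,z_k\rangle=(-1)^i\mu_{i+k}$, and $\mu_k=0$ for odd $k$. For $i<r$, (3) gives

$$\lambda\mu_i=\langle Bz_r,z_i\rangle=-\langle z_r,Bz_i\rangle=0 .$$

The functions $z_0,\dots,z_n$ form a basis of $W_1$. Otherwise $z_0,\dots,z_r$ would span a proper $\mathfrak g$-invariant subspace.

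Skewness of $B$ shows that $\langle Bz_n,z_i\rangle$ equals $-\lambda\mu_n$ for $i=r$, and vanishes for the other $i\le n$. The vector $\lambda z_1$ has the same pairings. Hence $Bz_n=\lambda z_1$.

The characteristic polynomial of $T$ is odd, say $\chi(t)=\sum c_kt^{2k+1}$. By (4), the associated function $Q$ satisfies $XQ=2aQ$ and $BQ=0$. Then $B_kQ=0$ for every $k$. So $Q$ is a constant $c$ with $ac=0$, which is (F2).

*(iii) $O$ is the cone over the adjoint variety of $\mathfrak g_2$.* The constant and linear parts of an affine tangent field are separately tangent to the cone. The constant tangent fields form a proper submodule of $V$, so they vanish. By (S3), the linear ones form $\iota\mathfrak s\oplus\mathbb CR$.

Write $X=\iota(Y)+a'R$. The field $R$ commutes with $X$ and $B$, so it has degree zero by Lemma 2(b). Hence $Y\in X^\circ+\mathfrak s_{\le0}$, where $X^\circ$ is principal nilpotent by Lemma 6.

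Apply (S5). The conjugation fixes $z$, $B$ and $R$. After renaming $\lambda$ as $10\lambda$, Lemma 1 puts the system in the form (6). The coefficient in $B$ is forced by $Bx_r=1$. This is (F3).

*Step 4: the constants are real.* We already know that $\lambda$ is real. In (F2) and (F3), $\partial_rF$ equals $-(n-1)(\lambda x_1-a)$ and $-30(\lambda x_1+a)$, respectively, so $a$ is real. In (F3), the monomial $\dddot y$ has coefficient $280b/9$, so $b$ is real. The remaining constants enter linearly and can be replaced by their real parts.

### C. Completion of the proofs

*Theorem 1.* Assume (b), with $F$ not affine. Lemma 3 and Proposition 1 give a critical level $0$ or $-1$. Part A excludes $-1$, and Part B gives (c) locally. By analyticity, (c) holds on all of $M$. ∎

*Corollary 1.* Finite functions belong to $\mathbb C[O]$, which does not contain $x_0$ by (9).

For (F3), equation (6) gives $\mathfrak g\subset\mathfrak g_2\oplus\mathbb CR$. The simple subalgebra $\iota\mathfrak s$ has $d=5$, so it is $\mathfrak g_2$. Every common KIS of finite dimension that contains a nonconstant function therefore contains some $W_l$ of the adjoint cone with $l\ge1$. Its dimension is at least $14$. ∎

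*Theorem 2.* The listed equations have finite-dimensional Lie algebras, because a Riccati reduction is a quotient of an embeddable system. By (2), $\partial_rF$ depends on $x_0$ in case (ii) and does not in case (i). Theorem 1 then shows that case (ii) has no embedding on any open set.

Conversely, let $F$ be a nonaffine polynomial with $\dim\mathfrak Y<\infty$.

Suppose the critical level is $0$. Since $F,x_1,\dots,x_r\in\mathbb C(O)$, (9) forces $\partial_0F=0$. So $\partial_0$ commutes with $\mathfrak g$. It acts on $W_l$ as a scalar, which is $l\lambda$ because $z^l\in W_l$. The eigenspace $W_1$ is therefore $\mathfrak g$-invariant, and Steps 2–4 of Part B give case (i).

Suppose the critical level is $-1$. By (8), $X$ and $B$ lift to linear fields $\tilde X,\tilde B$ on the cone $C$. Let $z\in W_1$ have lowest weight. Then $\tilde Bz=0$.

The function $\tilde Xz/z$ is a polynomial of weighted degree at most one on the big cell, so it equals $\lambda x_0+a$. Here $\lambda\ne0$, since $\mathbb Cz$ is not $\mathfrak g$-invariant. With $\xi=\lambda^{-1}\log z$,

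$$\tilde X-aR=x_0\partial_\xi+X,\qquad\tilde B=B .$$

These are the vector fields of $\xi^{(n+1)}=F(\dot\xi,\dots,\xi^{(n)})+u$. They generate a finite-dimensional algebra and preserve $W_1$, whose elements are $e^{\lambda\xi}$ times polynomials. Theorem 1 in order $n+1$ gives case (ii).

Finally, $\dim\mathfrak Y\le n+1$ for affine $F$. In the other cases, $\mathfrak g$ embeds in one of

$$\mathfrak{gl}_n,\quad\mathfrak{so}_{n+1}\oplus\mathbb C,\quad\mathfrak g_2\oplus\mathbb C\ (n=6),\quad\mathfrak{sl}_{n+1},\quad\mathfrak{so}_{n+2},\quad\mathfrak g_2\ (n=5).$$

Each has dimension at most $n(n+2)$. ∎

## Appendix E. Two lemmas on graded Lie algebras

**Lemma 6.** *Let $\mathfrak s$ be simple, with a real grading of lowest degree $-d$, and generated by $X'\in\mathfrak s_1$ and $B'\in\mathfrak s_{-d}$. Let $\mathfrak p\supset\mathfrak s_{\ge0}$ be a proper subalgebra. Suppose that the degrees of $\mathfrak s/\mathfrak p$ have multiplicity one and lie in $-d+\mathbb Z$. Then the grading is by height, $X'$ is principal nilpotent, these degrees are $-1,\dots,-d$, and $\mathfrak p$ is minimal in the sense of (S3).*

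*Proof.* Choose a Cartan subalgebra in $\mathfrak s_0$ and positive roots of nonnegative degree. Then $\mathfrak p$ is a standard parabolic. Let $\Sigma$ be the set of roots of its nilradical.

If $d\notin\mathbb Z$, no root of degree one lies in $\Sigma$. Then $X'$ and $B'$ lie in the opposite parabolic, which is impossible. So $d\in\mathbb Z$.

Join a simple root in $\Sigma$ to the highest root by adding one simple root at a time. This chain stays in $\Sigma$ and uses every simple root. Its degrees are distinct positive integers. Hence every simple root has positive integer degree.

Thus $X'$ is a combination of simple root vectors of degree one. All simple roots must occur in it, since otherwise $X'$ and $B'$ would lie in a proper parabolic. So the grading is by height. The chain has degrees $1,\dots,d$ and therefore exhausts $\Sigma$. ∎

**Lemma 7.** *Let $\mathfrak g$ be finite-dimensional and filtered by integer degrees, and let $\mathfrak s\subset\operatorname{gr}\mathfrak g$ be a graded semisimple subalgebra. There is a homomorphism $\iota:\mathfrak s\to\mathfrak g$ such that $\iota(Y)$ has leading part $Y$ for every homogeneous $Y$.*

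*Proof.* This is the standard rigidity argument. Start with any linear lift $\iota$. Suppose that the defect $[\iota Y,\iota Y']-\iota[Y,Y']$ lowers degree by at least $k\ge1$.

Its part of degree $-k$ is a $2$-cocycle of $\mathfrak s$ with values in $\operatorname{gr}\mathfrak g$. By Whitehead's lemma [21], this is the coboundary of a cochain of degree $-k$. Subtracting a lift of that cochain from $\iota$ increases $k$. The degrees are bounded below, so the process ends. ∎
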